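# The Trade-off between Tasks and Samples in Importance Weighted Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighting lets a batch reinforcement learning (RL) algorithm treat source samples as target samples. It has been argued that this removes the trade-off between the number of tasks and the number of samples. However, every source brings a new weight function that must be learned. We determine the resulting minimax rate, up to constants, for arbitrary source sizes.

Suppose the weights have complexity $D$ and the value functions have complexity $d\ge D$. With $n$ target samples, $N$ samples per source and $M$ samples in total, the squared minimax loss has order

$$\frac Dn+\frac dM+\min\Big\{\frac dn,\ \frac{D}{\sqrt{nN}},\ \sqrt{\frac Dn}\Big\}.$$

The trade-off therefore survives, and it is governed by the geometric mean of $n$ and $N$. The rate is attained by a cascade in which corrected sources serve as the target for smaller ones. When all tasks share the state-action distribution, $\sqrt{D/n}$ is replaced by $(D/n)^{2/3}$, with bounds that match up to logarithms. In that case about $D/\epsilon^3$ target samples give an $\epsilon$-optimal policy even if each of sufficiently many sources contributes a single transition.

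## 1. Introduction

Transfer in RL aims to replace expensive experience in a *target task* with experience already gathered in *source tasks*. This paper studies the transfer of samples, where source transitions are added to the dataset of a batch algorithm such as Fitted Q-Iteration (FQI) (Ernst et al., 2005). Source data are often plentiful but fragmented. A randomized simulator changes its dynamics every episode, and historical records may come from many plants, each observed briefly.

Crammer et al. (2008) found a trade-off in supervised transfer: more tasks give more samples, but also more bias. Lazaric & Restelli (2011) found the same effect in batch RL. Tirinzoni et al. (2018) then proposed Importance Weighted FQI (IWFQI), which multiplies the loss of each sample by an estimated likelihood ratio. They argued that the trade-off disappears, because the only remaining bias comes from estimating the weights. Their bound leaves this estimation error as a free term.

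Whether transfer helps depends on that term. The weights are learned from the same scarce target data that transfer is meant to save, and a small source says little about its own weight. We settle the question for bounded weights from a class of given complexity.

- We give an algorithm and a matching lower bound, with no logarithmic gap, for every profile of source sizes (Theorems 1 and 2).
- Sources at least as large as the target can be pooled at no extra cost. Smaller ones carry an unavoidable cost, but the bias $D/N$ from separate weight estimates can be reduced to $D/\sqrt{nN}$.
- The common sampling distribution assumed by Tirinzoni et al. changes the optimal exponent for very small sources (Theorems 3 and 4).

## 2. Preliminaries

**Notation.** We write $Pf$ or $P[f]$ for $\int f\,dP$. In upper bounds, $\lesssim$ and $O(\cdot)$ hide constants that depend only on the bound $B$ below. In lower bounds the hidden constants are absolute.

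**Markov Decision Process.** We consider MDPs with finitely many actions, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. Let $Q_{\max}=1/(1-\gamma)$. A sample is $z=(s,a,r,s')$, and $x=(s,a)$. For an action-value function $f$, put

$$Y_f(z)=r+\gamma\max_{a'}f(s',a').$$

The optimal Bellman operator of the target is $L^*f(x)=\mathbb E[Y_f\mid x]$. The *loss* of a policy $\pi$ is $v^*-v^\pi$, where values are averaged over an initial distribution $\rho$.

**Transfer settings.** Task $j\in\{0,\dots,m\}$ provides $N_j$ i.i.d. samples from a law $P_j$ with state-action marginal $\mu_j$. The datasets are independent. Task $0$ is the target, and we write $P=P_0$, $\mu=\mu_0$, $n=N_0$ and $\|f\|^2=Pf^2$. The sources are ordered so that $N_1\ge\dots\ge N_m\ge1$. The total sample size is $M=\sum_{j\ge0}N_j$.

**Assumption 1 (Weights).** Each ideal weight $w_j=dP/dP_j$, $j\ge1$, lies in a known class $\mathcal W$ of functions with values in $[1/B,B]$. This class has a $(1/M)$-net in supremum norm with at most $e^D$ elements.

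**Assumption 2 (Values).** A known class $\mathcal H$ of at most $e^d$ functions with values in $[0,Q_{\max}]$ satisfies $L^*\mathcal H\subseteq\mathcal H$. Every state-action law reachable in the target from $\rho$, at any time and under any non-stationary policy, has density at most $C_\mu$ with respect to $\mu$.

Assumption 2 is the usual condition for FQI (Munos & Szepesvári, 2008; Chen & Jiang, 2019), and it concerns only the target. We assume no model of the dynamics of any task. Throughout,

$$c_0\log M\le D\le\min\{d,n\},$$

where $c_0$ is a large absolute constant.

The *minimax loss* $\mathfrak R$ is the worst-case expected loss of the best learner, maximized over the spaces and the classes $\mathcal H,\mathcal W$ given to that learner. We write $\mathfrak R^\circ$ for the same quantity when $\mu_j=\mu$ for all $j$. In that case $w_j$ is the conditional likelihood ratio of $(r,s')$ given $x$, as in Tirinzoni et al. (2018).

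## 3. Importance Weights for Many Sources

Number the samples $1,\dots,M$ in task order. For $t>n$, let $N(t)$ be the size of the source containing sample $t$, and put $\ell_t=\max\{N(t),D\}$. The rate will be

$$\Psi=\frac Dn+\frac dM+\sum_{t=n+1}^M\psi_t,\qquad \psi_t=\min\Big\{\frac d{t^2},\ \frac{D}{t^{3/2}\sqrt{\ell_t}}\Big\}.\tag{1}$$

The two entries of $\psi_t$ express the trade-off. Leaving sample $t$ out costs about $d/t^2$ in variance. Transferring it costs $D/(t^{3/2}\sqrt{\ell_t})$ in bias.

The algorithm rests on two observations. First, the weight errors of different sources need not be corrected one by one. After pooling, only their average matters, and that average lies in a small convex hull. Second, a corrected block of source samples resembles a target sample. It can therefore be used to correct a block twice as large.

Let $\mathcal W_0$ consist of the constant $1$ and the net of Assumption 1, taken with values in $[1/B,B]$. Let $c_B$ be a sufficiently large constant depending on $B$.

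> **Algorithm 1: Cascade IWFQI**
>
> 1. Set aside $\lfloor N_j/2\rfloor$ *pilot* samples from each task, with empirical measure $\bar P_j$. If $j\ge1$ and $N_j>D$, let $\hat w_j$ minimize $\frac12\bar P_jw^2-\bar P_0w$ over $\mathcal W_0$. Otherwise let $\hat w_j=1$.
>
> 2. List the remaining samples in task order. Cut the list into consecutive blocks of sizes $b_0=\lceil n/2\rceil$ and $b_i=2^{i-1}b_0$ for $i\ge1$. Put $t_i=2^{i+1}b_0$. Let $I$ be the largest $i\ge1$ with
> $$2t_i\le M\quad\text{and}\quad D^2t_i\le d^2\ell_{t_i},\tag{2}$$
> or $I=0$ if there is none.
>
> 3. Let $\tilde P_i$ put mass $\hat w_j(z)/b_i$ on each sample $z$ of block $i$, where $j$ is the task of $z$. Set $\hat g_0=1$ and $\hat P_0=\tilde P_0$.
>
> 4. For $i=1,\dots,I$, let $\mathcal G_i$ be the convex hull of the ratios $g=w/w'$, with $w,w'\in\mathcal W_0$, that satisfy $\bar P_0(g-1)^2\le c_B(D/\ell_{t_i}+D/n)$. Compute
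> $$\hat g_i\in\arg\min_{g\in\mathcal G_i}\ \tilde P_i[1/g]+\hat P_{i-1}[\log g],\tag{3}$$
> and define $\hat P_i[f]=\tilde P_i[f/\hat g_i]$.
>
> 5. Starting from any $Q_0\in\mathcal H$, compute $Q_{k+1}\in\arg\min_{h\in\mathcal H}\hat P_I(h-Y_{Q_k})^2$ for $k<K$. Return the policy $\pi_K$ greedy with respect to $Q_K$.

## 4. Theoretical Analysis

All proofs are in the appendix.

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, with probability at least $1-e^{-D}$, Algorithm 1 satisfies $\|Q_{k+1}-L^*Q_k\|^2\lesssim Q_{\max}^2\Psi$ for all $k$, and*

$$v^*-v^{\pi_K}\lesssim\frac{\sqrt{C_\mu\Psi}}{(1-\gamma)^3}+\frac{\gamma^K}{(1-\gamma)^2}.$$

No learner does better, whether or not it uses importance weights.

**Theorem 2 (Lower bound).** *If $B\ge2$ and $C_\mu\ge8$, then for every profile of sample sizes*

$$\mathfrak R\gtrsim\gamma Q_{\max}\min\{1,\sqrt\Psi\}.$$

For fixed $B$, $C_\mu$ and $\gamma$ in this range, the two theorems give $\mathfrak R^2\asymp\min\{1,\Psi\}$.

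If all sources have size $N$, then

$$\Psi\asymp\frac Dn+\frac dM+\min\Big\{\frac dn,\ \frac D{\sqrt{nN}},\ \sqrt{\frac Dn}\Big\}.\tag{4}$$

The upper estimate follows by summing each entry of $\psi_t$. The lower estimate follows from the terms $n<t\le2n$, or from $d/M$ if $M<2n$.

The first term of (4) is the price of learning one weight function. The second is the error FQI would have if all $M$ samples came from the target. The third is the price of fragmentation. It is absorbed by the first when $N\gtrsim n$, so the claim of Tirinzoni et al. holds in that regime. When $N\ll n$ it can dominate, and adding sources does not reduce it. It still tends to zero with $n$, uniformly in $d$, even if $N=1$ and no individual weight can be estimated.

With unequal sizes, (1) shows that sources also help each other. The bias of a sample decreases with its position $t$, so large sources lower the cost of transferring small ones.

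## 5. Common Sampling Distribution

If $\mu_j=\mu$, the reciprocal of an ideal weight has conditional mean one under the target. Thus

$$P\big[c(x)\,(1/w_j-1)\big]=0\quad\text{for every bounded function }c.\tag{5}$$

Each source weight therefore provides a control variate at every state-action pair. This improves the rate polynomially. Define $\psi_t^\circ$ and $\Psi^\circ$ by (1), with $\ell_t$ replaced by

$$\ell_t^\circ=\max\{N(t),(D^2t)^{1/3}\}.$$

For equal sizes, $\Psi^\circ$ is given by (4) with $(D/n)^{2/3}$ in place of $\sqrt{D/n}$.

**Theorem 3.** *We have $\mathfrak R^\circ\le C\sqrt{\Psi^\circ\log M}$, where $C$ depends only on $B$, $C_\mu$ and $\gamma$.*

**Theorem 4.** *If $B\ge2$, $C_\mu\ge8$ and $D\ge c_0\log^2M$, then*

$$\mathfrak R^\circ\gtrsim\gamma Q_{\max}\,\frac{\min\{1,\sqrt{\Psi^\circ}\}}{\log^{5/2}M}.$$

The gain arises as follows. An average of $J$ reciprocal weights describes the pooled sources to accuracy $1/\sqrt J$. With the control variates (5), $2J$ weights describe a Bellman update to accuracy $1/J$. The target data then only have to choose among $e^{O(JD)}$ candidates.

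The difficulty is that the best coefficients $c(x)$ depend on the transition kernel, which cannot be learned under our assumptions. We replace the kernel by a forecast that passes exactly the tests the proof needs.

The hard instances in Theorem 4 are simple: each source agrees with the target outside a few states.

The table gives the order of the target sample size needed for loss $\epsilon$ when $M\gtrsim d/\epsilon^2$. Each entry is capped by the cost $d/\epsilon^2$ of learning without transfer. The last column omits logarithms.

| Samples per source | Task-specific $\mu_j$ | Common $\mu$ |
|---|---|---|
| $N\ge D/\epsilon^2$ | $D/\epsilon^2$ | $D/\epsilon^2$ |
| $D/\epsilon\le N\le D/\epsilon^2$ | $D^2/(N\epsilon^4)$ | $D^2/(N\epsilon^4)$ |
| $D\le N\le D/\epsilon$ | $D^2/(N\epsilon^4)$ | $D/\epsilon^3$ |
| $1\le N\le D$ | $D/\epsilon^4$ | $D/\epsilon^3$ |

## 6. Related Work

The closest work is Tirinzoni et al. (2018), whose analysis treats one source with given weight estimates. Eysenbach et al. (2021) learn transition ratios by classification. Chai et al. (2025) estimate a ratio for each source and prove upper bounds for neural Q-learning. Chen et al. (2026) use reweighting online, assuming a bound on the ratio error. Luo et al. (2026) avoid weights and penalize the distance to an aggregate of the sources. To our knowledge, none of these works determines the cost of learning many weights.

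In supervised learning, Mansour et al. (2021), Hanneke & Kpotufe (2022) and Chakraborty & Maity (2026) study the cost of not knowing which sources, or which mixtures of them, are close to the target. Here every source may be far from the target, and each has its own unknown correction. This is an incidental parameter problem in the sense of Neyman & Scott (1948).

Terms of order $n^{-1/2}$ due to convex hulls appear in aggregation (Tsybakov, 2003) and in transfer with $\ell_1$-bounded contrasts (Li et al., 2022). There the radius of the hull is an assumption. Here it is the resolution at which a source can reveal its own weight. Qiao & Valiant (2018) found a related $1/\sqrt N$ effect for corrupted batches.

Several of our tools are borrowed.

- Step 1 uses the criterion of Kanamori et al. (2009), and (3) is the Kullback–Leibler criterion of Nguyen et al. (2010).
- Weighting a pool by a mixture goes back to Vardi (1985) and Veach & Guibas (1995). Tirinzoni et al. (2019) use it for transfer.
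- The lower bounds use soft covering (Han & Verdú, 1993) and moment matching (Lepski et al., 1999).
- Theorem 3 uses likelihood ratios as control variates (Owen & Zhou, 2000), defensive forecasting (Vovk et al., 2005) and minimum-distance selection (Devroye & Lugosi, 2001). Portier & Segers (2019) show that a growing set of control variates can beat the Monte Carlo rate.

## 7. Conclusions

Learned importance weights reduce the trade-off between tasks and samples to the form (1), and no method reduces it further. A common sampling distribution improves the exponent for the smallest sources.

The rates are worst-case over classes of given complexity. We have not optimized the dependence on $B$, $C_\mu$ or $\gamma$, and a logarithmic gap remains between Theorems 3 and 4. The weights must be bounded above and below, which excludes untruncated Gaussian models. The results are statistical, and the procedure behind Theorem 3 takes exponential time.

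## Appendix A. Proof of Theorem 1

In Appendices A and C, we divide all value functions and all $Y_f$ by $Q_{\max}$.

**Lemma 1.** *Let $Z_1,\dots,Z_b$ be independent, with laws at most $BP$. Let $\mathcal G$ be the convex hull of at most $e^{3D}$ functions $g$ with values in $[B^{-2},B^2]$ and $\|g-1\|\le\beta$. Let*

$$\phi_\tau^{g,g'}(z)=\phi_\tau(z,g(z),g'(z)),$$

*where $\phi_\tau$ is $O(1)$-bounded and $O(1)$-Lipschitz in its last two arguments. Suppose $\|\phi_\tau^{g,g'}\|\le\bar\sigma$ for all $\tau$ and all $g,g'\in\mathcal G$. Then for $\iota\ge D$, with probability at least $1-e^{-\iota}$,*

$$\sup_{g,g'\in\mathcal G}\frac1b\sum_\tau\Big(\mathbb E\phi_\tau^{g,g'}(Z_\tau)-\phi_\tau^{g,g'}(Z_\tau)\Big)\lesssim\beta\sqrt{\frac Db}+\bar\sigma\sqrt{\frac\iota b}+\frac\iota b.$$

*Proof.* We use two published inequalities.

- **Maurer (2016).** For $\Lambda$-Lipschitz maps $\varphi_\tau$ of two variables and independent signs $\varepsilon_\tau,\varepsilon'_\tau$, over any set of sequences $(a_\tau,a'_\tau)$,
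$$\mathbb E\sup\sum_\tau\varepsilon_\tau\varphi_\tau(a_\tau,a'_\tau)\le\sqrt2\,\Lambda\,\mathbb E\sup\sum_\tau(\varepsilon_\tau a_\tau+\varepsilon'_\tau a'_\tau).$$
- **Klein & Rio (2005).** Let $S$ be the supremum of a countable family of sums $\sum_\tau f_\tau(Z_\tau)$, with centered terms bounded by one. If each sum has variance at most $v$, then $S\le2\mathbb ES+O(\sqrt{v\iota}+\iota)$ with probability at least $1-e^{-\iota}$.

By symmetrization and the first inequality, the expected supremum is

$$\lesssim\mathbb E\sup_{g\in\mathcal G}\frac1b\sum_\tau\varepsilon_\tau(g(Z_\tau)-1).$$

This supremum is attained at a generator of $\mathcal G$. Bernstein's inequality bounds its expectation by $O(\beta\sqrt{D/b}+D/b)$. Now apply the second inequality on a countable dense subset of $\mathcal G^2$. ∎

Let $w_j'\in\mathcal W_0$ be within $1/M$ of $w_j$, with $w_0'=1$.

**Lemma 2.** *With probability at least $1-e^{-2D}$, the following hold.*

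1. *For all $j\ge1$, $\|\hat w_j/w_j'-1\|^2\lesssim D/\max\{N_j,D\}+D/n$.*
2. *For every ratio $g$ of elements of $\mathcal W_0$, each of $\|g-1\|^2$ and $\bar P_0(g-1)^2$ is at most twice the other plus $O(D/n)$.*

*Proof.* Part 2 follows from Bernstein's inequality and a union bound. Part 1 is trivial if $N_j\le D$.

Otherwise put $N'=\min\{N_j,n\}$. The population criterion $\frac12P_jw^2-Pw$ exceeds its value at $w_j$ by

$$\tfrac12P_j(w-w_j)^2\ge\|w-w_j\|^2/(2B).$$

By Bernstein's inequality, the empirical excess differs from the population excess by $O(\|w-w_j\|\sqrt{D/N'}+D/N')$. This holds simultaneously for all $w\in\mathcal W_0$ and all $j$, since $m\le e^D$. Comparing $\hat w_j$ with $w_j'$ gives $\|\hat w_j-w_j\|^2\lesssim D/N'$, and part 1 follows. ∎

From now on we condition on pilot data satisfying Lemma 2.

Block $i$ ends at position $t_i/2$ of the list, and every task keeps at least half of its samples. Hence every task in block $i\ge1$ comes no later than the task of original sample $t_i$. It therefore satisfies $\max\{N_j,D\}\ge\ell_{t_i}$.

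Let $g_i^*$ be the average of the functions $\hat w_j/w_j'$ over the samples of block $i$. Put $\mathcal G_0=\{1\}$. For $c_B$ large, Lemma 2 gives, for $i\ge1$,

$$g_i^*\in\mathcal G_i,\qquad\mathcal G_{i-1}\subseteq\mathcal G_i,\qquad\sup_{g\in\mathcal G_i}\|g-1\|^2\lesssim\frac D{\ell_{t_i}}+\frac Dn.$$

For every fixed $f=O(1)$ we also have

$$\mathbb E\,\tilde P_i[f]=P[g_i^*f]+O(1/M).\tag{6}$$

Define $\xi_i=g_i^*/\hat g_i-1$, so that $\xi_0=0$. Define also

$$\kappa_0=\frac Dn,\qquad\kappa_i=\frac D{\sqrt{t_i\ell_{t_i}}}+\frac D{\sqrt{t_in}}\quad(i\ge1).$$

The next lemma shows that errors add along the cascade without being amplified.

**Lemma 3.** *With probability at least $1-e^{-2D}$, for all $1\le i\le I$,*

$$\|\xi_i\|^2\le\|\xi_{i-1}\|^2+O(\kappa_i).$$

*Proof.* The derivative of the objective (3) at $\hat g_i$ in the feasible direction $g_i^*-\hat g_i$ is nonnegative. This says exactly that

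$$\hat P_i[\xi_i]\le\hat P_{i-1}[\xi_i].$$

Apply Lemma 1 to blocks $i$ and $i-1$, with $\mathcal G=\mathcal G_i$, $\iota=3D$ and

$$\phi^{g,g'}=\pm\,\hat w_j\,(g_i^*/g-1)/g'.$$

Here $\beta^2,\bar\sigma^2\lesssim D/\ell_{t_i}+D/n$, and both blocks have size of order $t_i$. The deviations are therefore $O(\kappa_i)$, and a union bound covers all $i$.

Take $(g,g')=(\hat g_i,\hat g_i)$ in block $i$ and $(g,g')=(\hat g_i,\hat g_{i-1})$ in block $i-1$. By (6),

$$P[\xi_i(1+\xi_i)]\le P[\xi_i(1+\xi_{i-1})]+O(\kappa_i).$$

Cancel $P\xi_i$ and use $2\xi_i\xi_{i-1}\le\xi_i^2+\xi_{i-1}^2$. ∎

**Comparison with $\Psi$.** The conditions (2) are monotone, so they hold for all $1\le i\le I$. For such $i$ and $t_i<t\le2t_i$, they give $\psi_t\ge D/(4t_i^{3/2}\sqrt{\ell_{t_i}})$. These ranges of $t$ are disjoint, and the terms $D/\sqrt{t_in}$ form a geometric series. Hence

$$\|\xi_I\|^2+\kappa_I\lesssim\sum_{i\le I}\kappa_i\lesssim\Psi.$$

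Next, $t_{I+1}\le8b_I$, and (2) fails at $I+1$. If its first condition fails, then $d/b_I\lesssim d/M$. Otherwise $\psi_t=d/t^2$ for $t_{I+1}<t\le2t_{I+1}$. In both cases $d/b_I\lesssim\Psi$.

**Regression error.** For $f,h\in\mathcal H$, let

$$\Delta=(h-Y_f)^2-(L^*f-Y_f)^2,\qquad\lambda=\|h-L^*f\|.$$

Then $P\Delta=\lambda^2$ and $|\Delta|\le2|h-L^*f|$. Apply Lemma 1 to $\hat w_j\Delta/g$ with $\iota=4d$, and take a union bound over $(f,h)$. With probability at least $1-e^{-2D}$, using (6),

$$\hat P_I\Delta\ge\lambda^2-2\|\xi_I\|\lambda-O\big(\kappa_I+\lambda\sqrt{d/b_I}+d/b_I\big).$$

For $f=Q_k$ and $h=Q_{k+1}$ the left side is nonpositive, because $L^*Q_k\in\mathcal H$. Thus $\lambda^2\lesssim\Psi$. The total failure probability is at most $3e^{-2D}\le e^{-D}$.

**Error propagation.** Let $E_k$ be the supremum of $\nu|Q_k-Q^*|$ over reachable laws $\nu$. We have

$$|L^*Q_k-Q^*|(x)\le\gamma\,\mathbb E\big[\max_{a'}|Q_k-Q^*|(s',a')\mid x\big],$$

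and choosing the maximizing action gives another reachable law. Together with the performance difference identity, this yields

$$E_{k+1}\le\gamma E_k+\sup_\nu\nu|Q_{k+1}-L^*Q_k|,\qquad v^*-v^{\pi_K}\le\frac{2E_K}{1-\gamma}.\tag{7}$$

Finally, $\nu|f|\le\min\{\sqrt{C_\mu}\|f\|,\ C_\mu\,\mu|f|\}$. Iterating (7) and restoring the factor $Q_{\max}$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

### B.1 The target tasks

There is a finite set $X$ of start states, with $|X|\le d$ and initial probabilities $\rho_s$. There are two actions $\pm1$ and two absorbing states $\pm1$. The reward is one in the absorbing state $+1$ and zero elsewhere.

From $s\in X$ the process moves to an absorbing state $s'$. The sign $\zeta=as'$ has mean $\lambda\sigma_s$, where $\sigma\in\{\pm1\}^X$ is unknown and $0<\lambda\le1/10$.

The law $\mu$ gives mass $\rho_s/4$ to each start pair $(s,a)$ and mass $1/8$ to each absorbing pair, so $C_\mu=8$ is valid. Let $\mathcal H$ consist of the $2^{|X|}$ optimal action-value functions. They agree on the absorbing states, so $L^*$ maps each of them to the true one. Assumption 2 holds.

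The loss of $\pi$ is $\gamma Q_{\max}\lambda\sum_s\rho_s\pi(-\sigma_s\mid s)$. Draw $\sigma$ uniformly, and draw admissible sources at random given $\sigma$. Let $\mathbb F_\sigma$ be the law of all the data, and let $\sigma^s$ be $\sigma$ with coordinate $s$ flipped.

Any guess of $\sigma_s$ errs with probability at least $\frac12(1-\mathbb E_\sigma\mathrm{TV}(\mathbb F_\sigma,\mathbb F_{\sigma^s}))$. This is Assouad's argument. So the minimax loss is at least $\gamma Q_{\max}\lambda/4$ whenever

$$\mathbb E_\sigma\mathrm{TV}(\mathbb F_\sigma,\mathbb F_{\sigma^s})\le\tfrac12\quad\text{for all }s\in X.\tag{8}$$

Flipping $\sigma_s$ changes the law of one target sample by $O(\rho_s\lambda^2)$ in KL divergence. With $k=|X|$, uniform $\rho$ and a small constant $c$, Pinsker's inequality gives (8) in two cases.

- All sources equal the target, $k=\lfloor\min\{d,M\}\rfloor$ and $\lambda^2=ck/M$.
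- All sources have unbiased signs, $k=\lfloor D\rfloor$ and $\lambda^2=ck/n$. Here $\mathcal W$ consists of the $2^k$ possible ratios.

These give the terms $\min\{1,d/M\}$ and $D/n$. Both use a common $\mu$, so they apply to $\mathfrak R^\circ$ as well.

### B.2 Hiding the target from a source

**Lemma 4.** *There is an absolute $c_1>0$ with the following property. Suppose $\delta\le1/10$ and the sets $X_1,\dots,X_m\subseteq X$ satisfy*

*(a) $\delta^2\rho_s\big(n+\sum_{j\ge1:\,s\notin X_j}N_j\big)\le c_1$ for all $s\in X$;*

*(b) $\sum_{s\in X_j}\big(\delta^2+\delta\sqrt{N_j\rho_s}\big)\le c_1D$ for all $j\ge1$.*

*Then $\mathfrak R\gtrsim\gamma Q_{\max}\delta$.*

*Proof.* For $\theta\in[-\frac12,\frac12]^X$, define a sample law $P_\theta$ as follows. It agrees with the target on the absorbing half of the data. On the other half, $(s,a,s')$ has probability proportional to $\rho_se^{\theta_s\zeta}$.

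The target is $P_{\delta\sigma}$, so $\lambda=\tanh\delta$. Write $v=\theta-\delta\sigma$. The weight $dP_{\delta\sigma}/dP_\theta$ equals $1$ on absorbing states. On start states it equals

$$c'e^{-v_s\zeta},\qquad c'=\frac{\sum_s\rho_s\cosh\theta_s}{\cosh\delta}\in[0.9,1.2].\tag{9}$$

*Step 1: ideal random sources.* For source $j$ and $s\in X_j$, put

$$\alpha_s^2=\min\Big\{\frac1{16},\ \frac\delta{\sqrt{N_j\rho_s}}\Big\}.$$

Draw these $\theta_s$ independently with density $p(\theta)=\alpha_s^{-1}\cos^2(\pi\theta/2\alpha_s)$ on $[-\alpha_s,\alpha_s]$. For $s\notin X_j$, put $\theta_s=\delta\sigma_s$. Let $F_{j,\sigma}=\mathbb EP_\theta^{\otimes N_j}$.

If $s\in X_j$, then $F_{j,\sigma}$ does not depend on $\sigma_s$. Otherwise, flipping $\sigma_s$ leaves the normalizer of $P_\theta$ unchanged, and by convexity it changes $F_{j,\sigma}$ by $O(N_j\rho_s\delta^2)$ in KL divergence. By (a) and Pinsker's inequality, independent ideal sources satisfy (8) with $1/4$ in place of $1/2$.

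*Step 2: a small class that imitates them.* Fix $j$. Let $\Gamma_\sigma$ be the law of $v$, let $\Gamma=\mathbb E_\sigma\Gamma_\sigma$, and let $l_\sigma=d\Gamma_\sigma/d\Gamma$. Both laws are products.

Let $p_\pm$ be the shifts of $p$ by $\pm\delta$. Coordinate $s\in X_j$ contributes to $\Gamma[l_\sigma^2]$ the factor

$$1+\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le1+\int(\sqrt{p_+}-\sqrt{p_-})^2\le1+\frac{\pi^2\delta^2}{\alpha_s^2}.$$

The last step uses $\int((\sqrt p)')^2=\pi^2/(4\alpha_s^2)$.

Let $\theta^0$ equal $0$ on $X_j$ and $\delta\sigma$ elsewhere. On the support of $\Gamma_\sigma$ we have $\chi^2(P_\theta\|P_{\theta^0})\lesssim\sum_{s\in X_j}\rho_s\alpha_s^2$.

Draw $v^1,\dots,v^{N_c}$ independently from $\Gamma$, with $N_c=\lceil e^{D/2}\rceil$. The random measure

$$S_\sigma=\frac1{N_c}\sum_il_\sigma(v^i)\,P_{\delta\sigma+v^i}^{\otimes N_j}$$

has mean $F_{j,\sigma}$. Cauchy–Schwarz with respect to $P_{\theta^0}^{\otimes N_j}$ gives

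$$\big(\mathbb E\|S_\sigma-F_{j,\sigma}\|_1\big)^2\le\frac{\Gamma\big[l_\sigma^2(1+\chi^2)^{N_j}\big]}{N_c}\le\frac1{N_c}\exp\Big(C\sum_{s\in X_j}\Big(\frac{\delta^2}{\alpha_s^2}+N_j\rho_s\alpha_s^2\Big)\Big).$$

By the choice of $\alpha_s$ and (b), the exponent is $O(c_1D)$. For small $c_1$ we can therefore fix the vectors $v^i$ so that $\mathbb E_\sigma\|S_\sigma-F_{j,\sigma}\|_1\le e^{-D/8}$.

Now let source $j$ be $P_{\delta\sigma+v^i}$, with $i$ drawn proportionally to $l_\sigma(v^i)$. If all these numbers vanish, choose $i$ arbitrarily. Normalizing $S_\sigma$ at most doubles its $L_1$ distance from $F_{j,\sigma}$. The left side of (8) is thus at most $1/4+2me^{-D/8}\le1/2$.

Let $\mathcal W$ contain the functions (9) for all the chosen vectors, over all sources, and all $c'\in[0.9,1.2]$. Since $|v_s|\le0.35$, their values lie in $[1/2,2]$. A grid in $c'$ gives a $(1/M)$-net of size at most $mN_cM\le e^D$. Assumption 1 holds. ∎

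### B.3 Choosing the scales

Let $i_1=\max\{i\ge0:2^iD\le n\}$. For $0\le i\le i_1$, put

$$T_i=n+\sum_{j\ge1:\,N_j>2^iD}N_j,\qquad y_i=\sqrt{2^{-i}DT_i}.$$

Then $y_i\ge D$ and $y_{i+1}\le y_i/\sqrt2$. Also, $\ell_t\le2^iD$ exactly when $t>T_i$. Summing the entries of $\psi_t$ gives three bounds.

- The terms with $\ell_t>2^{i_1}D$ total $O(D/n)$.
- The terms with $2^{i-1}D<\ell_t\le2^iD$ total $O(y_i/T_i)$.
- The terms with $\ell_t\le2^iD$ total at most $d/T_i$.

Let $i_0$ be the largest $i\le i_1$ with $y_i>d$, or $0$ if there is none. For $i_0\le i\le i_1$, put $k_i=\lfloor\min\{y_i,d\}/8\rfloor$, and let $A=\sum_ik_i/T_i$. Then

$$\sum_ik_i\le d,\qquad A\le1,\qquad\sum_t\psi_t\lesssim\frac Dn+A.$$

Keep only the indices with $k_i/T_i\ge2^{-i}A/4$. The kept terms have sum $A'\ge A/2$. For each kept $i$, create a group of $k_i$ start states, each of mass $1/(A'T_i)$. Set $\delta^2=cA'$. Let $X_j$ be the union of the groups with $N_j\le2^iD$.

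The left side of (a) equals $c$. To check (b) for nonempty $X_j$, let $i$ be the smallest index of a group in $X_j$. Then $|X_j|\le y_i$ and $\delta^2\le4c\,2^iy_i/T_i$, so $\delta^2|X_j|\le4cD$. Moreover,

$$\sum_{s\in X_j}\delta\sqrt{N_j\rho_s}\le\sum_{i'\ge i}y_{i'}\sqrt{cN_j/T_{i'}}=\sum_{i'\ge i}\sqrt{c\,2^{-i'}DN_j}\le4\sqrt c\,D.$$

For small $c$, Lemma 4 gives $\mathfrak R\gtrsim\gamma Q_{\max}\sqrt A$. Together with the two bounds of B.1, this proves the theorem. ∎

## Appendix C. Proof of Theorem 3

We may assume $\Psi^\circ\le1$. Take $K=\lceil\log M/(1-\gamma)\rceil$, so that $\gamma^K\le1/M$. All failure probabilities below are $O(e^{-D})$, which is negligible.

### C.1 Stopping the cascade earlier

Run steps 1–4 of Algorithm 1, adding the condition $D^2t_i\le\ell_{t_i}^3$ to (2). Lemma 3 is unaffected. For $1\le i\le I$ and $t_i<t\le2t_i$, we now have $\ell_t^\circ\le2\ell_{t_i}$. The comparison in Appendix A gives

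$$\|\xi_I\|^2+\kappa_I\lesssim\Psi^\circ.$$

If $2t_{I+1}>M$, then $d/b_I\lesssim\Psi^\circ$. Otherwise one of the other two conditions fails at $I+1$. Then $\psi_t^\circ=\min\{d/t^2,D^{2/3}t^{-5/3}\}$ for $t_{I+1}<t\le2t_{I+1}$, and so

$$\min\{d/b_I,\ (D/b_I)^{2/3}\}\lesssim\Psi^\circ.$$

When $d/b_I\lesssim\Psi^\circ$, step 5 proves the theorem as in Appendix A.

In the remaining case, $(D/b_I)^{2/3}\lesssim\Psi^\circ$, and at least $3M/8$ source samples lie outside the pilots and blocks $0,\dots,I$. Call these samples the *pool*. Put

$$J=\Big\lceil\min\big\{(b_I/D)^{1/3},\sqrt{M/d}\big\}\Big\rceil.$$

Then

$$J^2(JD+d)\lesssim M,\qquad\frac1{J^2}+\frac{JD}{b_I}\lesssim\Psi^\circ.\tag{10}$$

### C.2 A short list of Bellman updates

**Lemma 5.** *From the pool alone one can construct lists $\mathcal L(f)\subseteq\mathcal H$ of size $e^{O(JD)}$ such that, with probability $1-O(e^{-D})$,*

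$$\min_{h\in\mathcal L(f)}\mu|h-L^*f|\lesssim\frac1J+\vartheta\quad\text{for all }f\in\mathcal H.$$

*Here $\vartheta\ge0$ is a random variable with $\mathbb E\vartheta^2\lesssim1/M$.*

*Proof.* Let $\mathcal U$ consist of the reciprocals of the functions in $\mathcal W_0$, rounded to a grid of mesh $1/M$ in $[1/B,B]$. Call its elements *letters*. Assign to each source a letter within $O(1/M)$ of $1/w_j$. The learner does not know this assignment.

Round each $Y_f$ to a grid of the same mesh. The vector $o(z)$ listing the values of all letters and all $Y_f$ then lies in a finite set $\mathcal O$. We regard letters and $Y_f$ as coordinate functions on $\mathcal O$. A *forecast* is a probability vector $p$ on $\mathcal O$.

*Step 1: control variates.* A *word* is $\omega=(v_1,\dots,v_J,u_1,\dots,u_J)\in\mathcal U^{2J}$. Put $g=J^{-1}\sum_iv_i$. Given $f$, $\omega$ and $p$, define functions on $\mathcal O$ by

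$$F_0=Y_f,\qquad c_k=p\big[F_{k-1}(u_k-1)/g^2\big],\qquad F_k=F_{k-1}-B^{-4}c_k(u_k-1).$$

Since $(u_k-1)^2/g^2\le B^4$, we have

$$p[F_k^2/g^2]\le p[F_{k-1}^2/g^2]-B^{-4}c_k^2.$$

It follows that

$$\sum_kc_k^2\lesssim1,\qquad p[F_k^2]\lesssim1,\qquad|F_k|\lesssim\sqrt J.\tag{11}$$

*Step 2: forecasts.* Let $\mathcal C=\{\mathrm{sign}(h-h'):h,h'\in\mathcal H\}$, a class closed under negation. Consider the tests

$$T=\chi(x)F_k\frac{2g-u}{g^2}\qquad\text{and}\qquad T=\frac{F_k^2}{\sqrt J},$$

for all $\chi\in\mathcal C$, $u\in\mathcal U$, $f$, $\omega$ and $k$. Each is a function of $(x,p,o)$ that is continuous in $p$. There are at most $e^\Lambda$ tests, where $\Lambda=C(JD+d)$.

The *score* of a test is $S=T-p[T]$. By (11), $|S|\lesssim\sqrt J$. Put $\eta=c/J$, with $c>0$ small depending on $B$, so that $\eta|S|\le1/2$.

Draw $\lfloor M/8\rfloor$ samples from the pool, one at a time, uniformly without replacement. In round $\tau$, choose a forecast $p_\tau(x)$ that prevents

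$$\sum_T\prod_{\tau'\le\tau}(1+\eta S_{\tau'})$$

from increasing, whatever the outcome $o$.

Such a forecast exists. The increment has the form $\Phi(p,o)-p[\Phi(p,\cdot)]$ with $\Phi$ continuous. Kakutani's theorem gives a $p$ supported on the maximizers of $\Phi(p,\cdot)$, and for this $p$ the increment is nonpositive. The choice depends on $x$ only through the finite vector $(\chi(x))_{\chi\in\mathcal C}$, so it is measurable. Consequently, every test satisfies $\prod_\tau(1+\eta S_\tau)\le e^\Lambda$.

Let $\mathbb E_\tau$ condition on the earlier draws and their indices. The products of the factors $(1+\eta S_\tau)^{-1}/\mathbb E_\tau(1+\eta S_\tau)^{-1}$ form a martingale of mean one. By Markov's inequality and a union bound, with probability at least $1-e^{-\Lambda}$ every test satisfies

$$-\sum_\tau\log\mathbb E_\tau(1+\eta S_\tau)^{-1}\le3\Lambda.$$

Write $\mathrm{avg}$ for the average over rounds. Use $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, together with (10), to obtain

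$$\mathrm{avg}\,\mathbb E_\tau S_\tau\le2\eta\,\mathrm{avg}\,\mathbb E_\tau S_\tau^2+O(1/J).\tag{12}$$

Let $R_\tau$ be the conditional law of draw $\tau$. It is a mixture of source laws, so its state-action marginal is $\mu$ and $P/B\le R_\tau\le BP$. Below, $F_k$ is computed with $p_\tau(x)$.

By (11), both kinds of test satisfy $\mathbb E_\tau S_\tau^2\lesssim R_\tau[F_k^2]+1$. Apply (12) to the second kind and multiply by $\sqrt J$. For small $c$, the term in $R_\tau[F_k^2]$ on the right is absorbed on the left, which gives

$$\mathrm{avg}\,R_\tau[F_k^2]\lesssim1.\tag{13}$$

Applying (12) to the first kind, for $\chi$ and $-\chi$, now gives

$$\mathrm{avg}\,R_\tau\Big[\chi F_k\frac{2g-u}{g^2}\Big]=\mathrm{avg}\,\mu\Big[\chi\,p_\tau\Big[F_k\frac{2g-u}{g^2}\Big]\Big]+O(1/J).\tag{14}$$

By linearity, (14) also holds when $u$ is a convex combination of letters.

*Step 3: some word is accurate.* Define

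$$h_{f,\omega}(x)=\mathrm{avg}\,\frac1J\sum_{k=1}^Jp_\tau(x)\Big[F_{k-1}\frac{2g-u_k}{g^2}\Big].$$

By (11), this function is $O(1)$. Let $\bar u$ be the average letter of the samples in the pool, and put

$$\bar u_\tau=dR_\tau/dP,\qquad\vartheta^2=\mathrm{avg}\,\|\bar u_\tau-\bar u\|^2.$$

The undrawn samples form a uniformly random subset of the pool of size at least $M/4$. Hence $\mathbb E\vartheta^2\lesssim1/M$.

Fix data satisfying (13) and (14), and fix $f$. Draw the letters of $\omega$ independently from the letters of the pool, counted with multiplicity. The forecasts do not depend on this draw. The coefficients $c_k$ depend on $z$ only through $x$, so (5) and (11) give

$$\mu[\chi L^*f]=P[\chi F_k]+O(\sqrt J/M).$$

The error here is $O(1/J)$ by (10). We also have the identity

$$1-\bar u_\tau\frac{2g-\bar u}{g^2}=\frac{(g-\bar u)^2+(\bar u-\bar u_\tau)(2g-\bar u)}{g^2}.$$

Multiply it by $\chi F_k$, integrate under $P$, and average over $\tau$ and $0\le k<J$. Bound the right side by Cauchy–Schwarz and (13). Apply (14) with $u=\bar u$ on the left. Uniformly in $\chi$, we obtain

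$$|\mu[\chi(L^*f-\bar h)]|\lesssim\frac1J+\vartheta+\|(g-\bar u)^2\|,$$

where $\bar h$ is defined like $h_{f,\omega}$, with the factor $2g-\bar u$ in place of $2g-u_k$.

Since $g$ averages $J$ independent bounded letters of mean $\bar u$, the fourth-moment bound gives $\mathbb E_\omega\|(g-\bar u)^2\|\lesssim1/J$. Moreover,

$$\bar h-h_{f,\omega}=\mathrm{avg}\,\frac1J\sum_{k=1}^J\big(c_k-\mathbb E_\omega[c_k\mid g,u_1,\dots,u_{k-1}]\big).$$

For fixed $\tau$ and $x$, the summands are martingale differences. By (11), their sum has second moment at most $\mathbb E_\omega\sum_kc_k^2\lesssim1$. Thus $\mathbb E_\omega\,\mu|\bar h-h_{f,\omega}|\lesssim1/J$. Some word therefore satisfies

$$\max_{\chi\in\mathcal C}|\mu[\chi(h_{f,\omega}-L^*f)]|\lesssim\frac1J+\vartheta.\tag{15}$$

*Step 4: projection.* Let $\hat\mu$ be the empirical law of $x$ in the undrawn part of the pool. These pairs are i.i.d. from $\mu$ and independent of the forecasts. For each $\omega$, put in $\mathcal L(f)$ a minimizer over $h\in\mathcal H$ of

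$$\max_{\chi\in\mathcal C}|\hat\mu[\chi(h-h_{f,\omega})]|.$$

By Hoeffding's inequality and (10), replacing $\hat\mu$ by $\mu$ changes all these quantities by $O(1/J)$, with probability at least $1-e^{-\Lambda}$. For the word in (15), compare the minimizer $h$ with $L^*f\in\mathcal H$, and take $\chi=\mathrm{sign}(h-L^*f)$. This gives $\mu|h-L^*f|\lesssim1/J+\vartheta$. ∎

### C.3 Selecting from the lists

Fix $Q_0\in\mathcal H$. Let $Q_{k+1}$ minimize

$$\max_\chi\big|\hat P_I[\chi(h-Y_{Q_k})]\big|$$

over $h\in\mathcal L(Q_k)$, where $\chi$ ranges over the signs of differences of two members of that list.

The lists are independent of the pilots and of blocks $0,\dots,I$. Given the lists, at most $e^{O(JDK)}$ triples $(f,h,\chi)$ can occur in $K$ iterations. Apply Lemma 1 with both signs and $\iota=O(JDK)$, and use (6). For all these triples,

$$\big|(\hat P_I-P)[\chi(h-Y_f)]\big|\lesssim\|\xi_I\|+\kappa_I+\sqrt{JDK/b_I}\lesssim\sqrt{K\Psi^\circ}.$$

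If $JDK>b_I$, the first inequality is trivial because its left side is $O(1)$.

Let $h^*$ be the best member of $\mathcal L(Q_k)$. Testing with $\chi=\mathrm{sign}(Q_{k+1}-h^*)$ and using the minimality of $Q_{k+1}$ gives

$$\mu|Q_{k+1}-L^*Q_k|\le3\,\mu|h^*-L^*Q_k|+O(\sqrt{K\Psi^\circ})\lesssim\vartheta+\sqrt{K\Psi^\circ}.$$

Insert this in (7) and take expectations. ∎

## Appendix D. Proof of Theorem 4

Use the targets of B.1, with $k$ equally likely start states and $\mu_j=\mu$ for all $j$. The terms $D/n$ and $\min\{1,d/M\}$ were obtained there. Since $\sum_t\psi_t^\circ\le\log M\cdot\max_tt\psi_t^\circ$, it suffices to show that, for every $t>n$,

$$\mathfrak R^\circ\gtrsim\gamma Q_{\max}\sqrt{t\psi_t^\circ}\,/\log^2M.$$

Put $N=N(t)$ and $T=n+\sum_{j\ge1:\,N_j>N}N_j$, so that $T<t$. If $N>T$, then $t\psi_t^\circ\le D/n$ and we are done. Otherwise set

$$k=\Big\lfloor\min\big\{d,\ D\sqrt{T/N},\ (D^2T)^{1/3}\big\}\Big\rfloor,\qquad\lambda^2=\frac{ck}{T\log^4M},$$

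$$\alpha^2=\min\{1/16,\ k/N\},\qquad q=\lceil8\log M\rceil.$$

Then $t\psi_t^\circ/2\le k/T\le1$, and $\lambda\le\alpha/2$ for small $c$. It remains to construct sources satisfying (8).

**Matching moments.** Let $f$ be a polynomial of degree at most $q$ with $|f|\le1$ on $[-\alpha,\alpha]$. Bernstein's inequality for polynomials states that $|f'(\theta)|\le q/\sqrt{\alpha^2-\theta^2}$. Hence $|f(\lambda)-f(-\lambda)|\le3\lambda q/\alpha$.

By the Hahn–Banach and Riesz theorems, the functional $f\mapsto f(\lambda)-f(-\lambda)$ on polynomials of degree at most $q$ is represented by a signed measure $\eta^+-\eta^-$ on $[-\alpha,\alpha]$ of total variation at most $3\lambda q/\alpha$. Taking $f=1$ shows that $\eta^+$ and $\eta^-$ have the same mass $\varepsilon$. The probability measures

$$\Pi_+=\frac{\mathrm{Dirac}_\lambda+\eta^-}{1+\varepsilon},\qquad\Pi_-=\frac{\mathrm{Dirac}_{-\lambda}+\eta^+}{1+\varepsilon}$$

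therefore have the same first $q$ moments.

Sources larger than $N$ equal the target. Every other source draws the mean $\theta_s$ of $\zeta$ at state $s$ from $\Pi_{\sigma_s}$, independently across states and sources.

**The small sources reveal almost nothing.** Condition on the state-action pairs in one such source, whose law does not depend on $\sigma$. Flipping $\sigma_s$ affects only the signs observed at $s$, and these are independent of the other signs.

If $s$ is visited $V$ times, these signs have density $\sum_{S\subseteq[V]}\mathbb E[\theta_s^{|S|}]\prod_{i\in S}\zeta_i$ with respect to the uniform law. By Parseval's identity, the squared total variation between the two hypotheses is at most $\sum_{i>q}\binom Vi\alpha^{2i}$. Since $\mathbb E\binom Vi\le(N/k)^i/i!$, its expectation is at most

$$\sum_{i>q}\frac1{i!}\le M^{-4}.$$

All small sources together thus contribute at most $1/M$ to the total variation. The other $T$ samples contribute KL divergence $O(T\lambda^2/k)=O(c)$.

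**The weights are sparse.** The expected number of states at which a small source differs from the target is at most

$$k\varepsilon\lesssim q\lambda\big(k+\sqrt{Nk}\big)\lesssim\frac{\sqrt c}{\log M}\Big(\frac{k^{3/2}}{\sqrt T}+k\sqrt{\frac NT}\Big)\lesssim\frac{\sqrt c\,D}{\log M}.$$

Put $k_0=\lfloor D/(6\log M)\rfloor$. For small $c$ we have $k_0\ge6k\varepsilon$. By Chernoff's bound, a source differs from the target at more than $k_0$ states with probability at most $2^{-k_0}\le M^{-3}$. On that event, replace the source by the target. This changes the law of all the data by at most $M^{-2}$ in total variation, so (8) holds.

Every weight now belongs to the class of functions of $(s,\zeta)$ that take values in $[1/2,2]$ and equal $1$ outside at most $k_0$ start states. This class has a $(1/M)$-net of size at most

$$k^{k_0}(2M)^{2k_0}\le M^{6k_0}\le e^D.$$

Assumption 1 holds, and B.1 gives $\mathfrak R^\circ\ge\gamma Q_{\max}\lambda/4$. ∎
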